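\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title[]{Sharp identification with interval outcomes and mismeasured covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With an interval outcome and observed covariates, the identified set of the best linear predictor is an Aumann expectation. \cite{KOO25} showed that its natural analogue need not be sharp when the covariates are seen only through two conditionally unbiased and conditionally uncorrelated measurements. We find the sharp set when one covariate is mismeasured and its measurements are exchangeable. The continuum of restrictions on the latent covariate reduces exactly to two $2\times2$ matrix inequalities. The same argument gives sharp bounds on nonlinear moments of a latent variable from an unbiased estimate and its standard error, with no independence assumption. For bounded data and positive latent variance, the whole identified set of latent distributions is estimable at the root-$n$ rate in a metric based on smooth test functions. These results have a computational limit. With $k$ mismeasured covariates, it is NP-hard to approximate the width of the sharp bounds within a factor $2^{k^{1-\eta}}$, for any fixed $\eta\in(0,1)$. A parallel result holds for a single covariate if its measurements are assumed conditionally i.i.d.
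\end{abstract}

\maketitle

\section{Introduction}

Random set theory is useful in econometrics largely because it delivers identified sets that are both sharp and computable. The leading case is best linear prediction of an interval outcome. \cite{BM08} showed that the identified set is a linear image of an Aumann expectation, so that its support function is an ordinary mean; see \cite{BMM11} and \cite{BMM12} for extensions. The weight attached to the interval in that formula is a function of the covariates, which are taken to be observed.

A separate literature deals with covariates that are observed through repeated noisy measurements. It recovers the distribution of the latent covariate under independence or completeness conditions \citep{Ko67,Sc04,HS08}. The resulting inverse problems are ill posed. For example, \cite{CGK25} show that, even with Gaussian noise of known variance, the coefficient on a transformation of a latent regressor can be estimated uniformly at a polynomial rate only if the transformation is analytic.

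\citet[Section 3.3]{KOO25} brought the two problems together. They assume only that two measurements are unbiased and uncorrelated given the latent covariate and the observed interval. This identifies their global Fr\'echet regression. It does not identify the Beresteanu--Molinari set, which depends on a nonlinear moment of the latent covariate. They give an outer bound and show by example that it is not sharp, which leaves open what the data do reveal. The obstacle is that the restrictions condition on an unobserved variable. General methods treat such restrictions through an infinite or growing family of unconditional moments; see \cite{Sc14} and, for interval covariates, \cite{FP26}. Bounds under other measurement models are studied by \cite{Me26} and \cite{OY26}. We are not aware of an exact finite reduction for the present model.

We obtain three main results. First, suppose that one covariate is mismeasured and that its two measurements are exchangeable given the interval and any error-free controls. We show that a selection of the interval is compatible with the model exactly when the latent variance it implies is nonnegative in every cell that it creates. This gives the sharp identified set and its support function (Theorem \ref{thm:main}). It also gives the sharp upper bound on the mean of any finite maximum of quadratic functions of the latent variable. All of this applies as well when the data are an unbiased estimate and an unbiased estimate of its variance, as in value-added studies.

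Second, the sharp sets can be estimated without regularization (Theorem \ref{thm:rate}). For bounded data with positive latent variance, the plug-in estimator of the entire set of latent distributions converges at the rate $n^{-1/2}$ against smooth test functions and $n^{-1/4}$ in the $2$-Wasserstein metric. These are the best uniform rates even when the latent variable is observed. The coefficient set is root-$n$ estimable when the intervals and controls are discrete and the latent variance is positive in each cell.

Third, unless $\mathrm P=\mathrm{NP}$, no comparable solution exists for a vector of mismeasured covariates, or for one covariate with conditionally i.i.d.\ measurements (Theorem \ref{thm:hard}). In both cases, any valid bounds computable in polynomial time are, in the worst case, wider than the sharp bounds by an almost exponential factor. One intermediate case is only partly resolved. For one covariate with nonexchangeable measurements, we give an exact conic program when the data have finite support, and an outer bound otherwise.

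Section \ref{sec:main} derives the sharp set. Section \ref{sec:ext} treats estimation and the role of the assumptions. Proofs are in Appendix \ref{app:A}, and the known results that they use are stated in Appendix \ref{app:B}.

\section{Main result}\label{sec:main}

Section \ref{sub:setup} defines the identified set. Section \ref{sub:latent} gives a criterion for the existence of a latent covariate, and Section \ref{sub:sharp} uses it to compute the set.

\subsection{Setup and identified set}\label{sub:setup}

Let $V$ be an observed random vector. It contains the endpoints of an interval $F=[L,U]$ and a vector $C$ of error-free covariates that includes a constant. We also observe two measurements $W,Z\in\R^k$. The variables $L,U,C,W,Z$ are square integrable. Latent variables may be defined on an extension of the probability space, since only their joint law with the observables matters. A square integrable $X\in\R^k$ is \emph{admissible} if
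\begin{equation}\label{eq:R}
\E[W\mid X,V]=\E[Z\mid X,V]=X,\qquad \E[ZW'\mid X,V]=XX'.
\end{equation}
That is, the errors $W-X$ and $Z-X$ have mean zero and are uncorrelated given $(X,V)$. For $C=1$ and $V=(L,U,1)$, this is the model of \cite{KOO25}.

Write $R=(C',X')'$. The matrix $G=\E[RR']$ is identified by \eqref{eq:R}, and we assume throughout that it is invertible. The sharp identified set of the best linear predictor is
\begin{equation}
\Theta_I=\bigl\{G^{-1}\E[RY]:\ X\text{ is admissible and }Y\in F\text{ a.s.}\bigr\}.
\end{equation}
It is the union of the Beresteanu--Molinari sets over all admissible $X$. Replacing $Y$ by $\E[Y\mid X,V]$ does not change $\E[RY]$. Hence we may always take
\begin{equation}\label{eq:lambda}
Y=L+(U-L)\lambda(X,V),\qquad 0\le\lambda\le1 .
\end{equation}
Apart from centering the covariates, the outer bound of \cite{KOO25} is
\[
\tilde\Theta=\bigl\{G^{-1}\E[(C',Z')'Y]:Y\in F\text{ a.s.}\bigr\}.
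\]

It is useful to treat a second measurement model at the same time. In it, we observe a square integrable estimate $S$ of a scalar $X$ and an integrable estimate $\hat\sigma^2\ge0$ of the conditional variance of $S$. Both are unbiased given $(X,V)$. With $T=S^2-\hat\sigma^2$, admissibility now means
\begin{equation}\label{eq:S}
\E[S\mid X,V]=X,\qquad \E[T\mid X,V]=X^2 .
\end{equation}
We define $G$ and $\Theta_I$ as before, and $G$ is again identified.

\begin{assumption}\label{ass:1}
The latent covariate is scalar, and one of the following holds.
\begin{itemize}
\item[(i)] The model is \eqref{eq:R}, and $(V,W,Z)$ has the same law as $(V,Z,W)$. In this case we put $S=(W+Z)/2$ and $T=WZ$.
\item[(ii)] The model is \eqref{eq:S}.
\end{itemize}
\end{assumption}

In both cases $T\le S^2$. The exchangeability in (i) is a condition on the observables. It is natural when the same measurement is taken twice or a sample is split at random. The errors may be dependent, and their distribution may vary with $(X,V)$.

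\begin{lemma}\label{lem:red}
Under Assumption \ref{ass:1} (i), conditions \eqref{eq:R} and \eqref{eq:S} admit the same joint laws of $(V,S,T,X)$.
\end{lemma}

We can therefore work with \eqref{eq:S} in both cases. Define
\[
M=\begin{pmatrix}1&S\\ S&T\end{pmatrix},\qquad \xi(x)=\begin{pmatrix}1&x\\ x&x^2\end{pmatrix},
\]
so that admissibility reads $\E[M\mid X,V]=\xi(X)$. We write $A\succeq0$ if $A$ is symmetric and positive semidefinite, and $\langle A,B\rangle=\operatorname{tr}(A'B)$.

\subsection{Existence of a latent covariate}\label{sub:latent}

\begin{proposition}\label{prp:split}
Let $S$ and $T$ be integrable with $T\le S^2$ a.s., and let $H$ be any random vector. The following are equivalent.
\begin{itemize}
\item[(i)] There is a random variable $X$ with $\E[M\mid X,H]=\xi(X)$.
\item[(ii)] $\E[M\mid H]\succeq0$, that is, $\E[T\mid H]\ge\E[S\mid H]^2$, almost surely.
\end{itemize}
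\end{proposition}

The difference $\E[T\mid H]-\E[S\mid H]^2$ is the implied variance of $X$ given $H$, so (ii) is clearly necessary. For sufficiency, we reveal $(S,T)$ gradually through a Brownian signal. The implied variance then moves continuously from a nonnegative value to $T-S^2\le0$. We stop when it reaches zero and let $X$ be the conditional mean of $S$ at that time.

The signal is the stochastic localization of \cite{El13}. Stopping such processes to construct a random variable is an idea used by \cite{El16} and \cite{MS19}. With $H=V$, the proposition says that the only testable implication of \eqref{eq:R} for exchangeable scalar measurements is $\operatorname{Cov}(W,Z\mid V)\ge0$. For binary measurements, that criterion goes back to \cite{SZ80}. What matters below is that $H$ may include the \emph{unobserved selection} of $F$.

\subsection{Sharp identified set}\label{sub:sharp}

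Let $\mathcal L$ be the set of bounded measurable maps $v\mapsto\Lambda(v)$ into the positive semidefinite $2\times2$ matrices. Let $s(u,A)=\sup_{a\in A}u'a$ denote the support function of a set $A$.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:1} holds and $\E[M\mid V]\succeq0$ a.s.
\begin{itemize}
\item[(i)] The set $\Theta_I$ is nonempty, compact and convex, and
\begin{equation}\label{eq:primal}
\Theta_I=\Bigl\{G^{-1}\E\bigl[(C',S)'\{L+(U-L)g\}\bigr]:\ 0\le g\le1,\ \ 0\preceq\E[gM\mid V]\preceq\E[M\mid V]\Bigr\},
\end{equation}
where $g$ ranges over measurable functions of $(V,S,T)$.
\item[(ii)] For $j=1,\dots,m$, let $q_j(x,v)=a_j(v)+b_j(v)x+c_j(v)x^2$, where $a_j(V)$, $b_j(V)S$ and $c_j(V)T$ are integrable. Then
\begin{multline}\label{eq:dual}
\max_{X\text{ admissible}}\E\Bigl[\max_{j}q_j(X,V)\Bigr]\\
=\inf_{\Lambda_1,\dots,\Lambda_m\in\mathcal L}\E\Bigl[\max_{j}\bigl\{a_j(V)+b_j(V)S+c_j(V)T+\langle\Lambda_j(V),M\rangle\bigr\}\Bigr].
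\end{multline}
\item[(iii)] For any direction $u$, with $\ell_u=u'G^{-1}(C',S)'$,
\begin{equation}\label{eq:support}
s(u,\Theta_I)=\inf_{\Lambda_1,\Lambda_2\in\mathcal L}\E\Bigl[\max\bigl\{\ell_uU+\langle\Lambda_1(V),M\rangle,\ \ell_uL+\langle\Lambda_2(V),M\rangle\bigr\}\Bigr].
\end{equation}
\end{itemize}
\end{theorem}

In the language of random sets, the matrices $\E[gM\mid V]$ with $0\le g\le1$ form the conditional Aumann expectation of the random segment $[0,M]$. Part (i) says that intersecting this set with the order interval between $0$ and $\E[M\mid V]$ exhausts the model.

When $V$ takes finitely many values, \eqref{eq:support} is a convex program in six variables for each value. It involves no grid for $X$ and no instrument functions. Every choice of the multipliers gives a valid bound. Under Assumption \ref{ass:1} (i), the choice $\Lambda_1=\Lambda_2=0$ is already at least as tight as $\tilde\Theta$, by Jensen's inequality.

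Part (ii) does not involve the interval outcome. For instance, it gives the largest possible value of $\E[(X-t)^+]$, the gain from selecting units on their latent quality. Finite maxima of quadratics are uniformly dense in the continuous functions on a compact interval. Hence, for bounded $S$, part (ii) determines the sharp upper and lower bounds on $\E[\varphi(X)]$ for every continuous $\varphi$.

\begin{remark}
In the example of \citet[Appendix A.8]{KOO25}, $F=[-1,1]$, $W,Z\in\{-1,1\}$, $\E[W]=\E[Z]=0$ and $\E[WZ]=1/4$. They find $\tilde\Theta=\{|\theta_0|+|\theta_1|/4\le1\}$. The sharp set is
\[
\Theta_I=\tilde\Theta\cap\{\theta_0^2+\theta_1^2/4\le1\}.
\]
The new inequality follows from $\E[Y^2]\le1$. Conversely, every law on $[-1,1]$ with mean $0$ and variance $1/4$ is admissible. Two-point laws with $Y=\pm\operatorname{sign}(X)$ trace the elliptical arcs with $|\theta_0|\le3/5$, and $Y=\pm1$ gives $(\pm1,0)$. The displayed set is the convex hull of these points.
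\end{remark}

\begin{remark}
The gain over $\tilde\Theta$ can be arbitrarily large. Let $F=[-1,1]$, and let the data come from $X\sim N(0,r)$ with independent $N(0,2-2r)$ errors, where $0<r<1$. Then $S\sim N(0,1)$. For every admissible $X$ we have $\E[XY]\le\E|X|\le\min\{\sqrt r,\sqrt{2/\pi}\}$. This bound is attained in \eqref{eq:primal} by $g=(1+t\operatorname{sign}S)/2$ with $t=\min\{1,\sqrt{\pi r/2}\}$. So the sharp slope interval is at most $\sqrt{\pi/2}\approx1.25$ times as wide as it would be if the true covariate were observed. For $\tilde\Theta$ the ratio is $\sqrt{(2-r)/r}$, which diverges as $r\to0$.
\end{remark}

\section{Estimation and scope of the characterization}\label{sec:ext}

We first study sample analogues of the sharp sets. We then remove exchangeability, and finally consider vector covariates and independent measurements.

\subsection{Estimation}

Suppose that $(S,T)$ lies in $\mathcal R=[-B,B]\times[-B^2,B^2]$, so that every admissible $X$ lies in $[-B,B]$. For a law $\nu$ of $(S,T)$, let $\mathcal I(\nu)$ be the set of laws of all $X$ with $\E[M\mid X]=\xi(X)$. This is the identified set for the latent distribution when $V$ is constant.

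Given an i.i.d.\ sample of size $n$ with empirical law $\nu_n$, put $\hat{\mathcal I}=\mathcal I(\nu_n)$. If this set is empty, let $\hat{\mathcal I}$ consist of the point mass at zero. Similarly, let $\hat\Theta$ be the set \eqref{eq:primal} under the empirical law of $(V,S,T)$. Theorem \ref{thm:main} applies to empirical laws, so it describes both estimators.

We compare laws on $[-B,B]$ by the $2$-Wasserstein metric $d_2$ and by
\[
\zeta(\mu,\mu')=\sup\Bigl\{\int\varphi\,d(\mu-\mu'):\ \varphi\in C^2[-B,B],\ |\varphi'|\le1,\ |\varphi''|\le1\Bigr\}.
\]
Let $d_{H,2}$ and $d_{H,\zeta}$ be the induced Hausdorff distances, and let $d_H$ be the Euclidean one.

\begin{theorem}\label{thm:rate}
Suppose that Assumption \ref{ass:1} holds and $(S,T)\in\mathcal R$ a.s.
\begin{itemize}
\item[(i)] If $\E[T]-\E[S]^2\ge\gamma>0$, then for a constant $c$ depending only on $B$ and $\gamma$,
\[
\E\bigl[d_{H,\zeta}(\hat{\mathcal I},\mathcal I(\nu))\bigr]\le cn^{-1/2},\qquad \E\bigl[d_{H,2}(\hat{\mathcal I},\mathcal I(\nu))\bigr]\le cn^{-1/4}.
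\]
\item[(ii)] If $V$ has finite support and $\E[T\mid V]>\E[S\mid V]^2$ a.s., then $d_H(\hat\Theta,\Theta_I)=O_p(n^{-1/2})$.
\end{itemize}
\end{theorem}

No density or smoothness condition is needed. The proof controls the error by an empirical process indexed by convex Lipschitz functions of the \emph{two} variables $(S,T)$, and this class has a finite entropy integral.

Neither rate in (i) can be improved uniformly. If $T=S^2$, there is no measurement error and $\mathcal I(\nu)$ contains only the law of $S$. The Bernoulli laws with parameters $1/2$ and $1/2+n^{-1/2}/4$ cannot be consistently distinguished. Their distances are $n^{-1/2}/4$ in $\zeta$ and $n^{-1/4}/2$ in $d_2$.

\subsection{Nonexchangeable measurements}\label{sub:nonex}

Consider \eqref{eq:R} with $k=1$ and no symmetry. In this subsection we redefine $M=(1,Z)'(1,W)$, so that admissibility is again $\E[M\mid X,V]=\xi(X)$. The right side of \eqref{eq:primal}, with $Z$ in place of $S$, still contains $\Theta_I$ by the same proof, and it is contained in $\tilde\Theta$.

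It need not be sharp. Let $F=[0,1]$, and let $(W,Z)$ be uniform on
\[
(3,-1),\quad(-1,5),\quad(-2,-4),\quad(1,1).
\]
The indicator of the last point is admissible. Since $10W+9Z+7WZ\ge0$ and $W\ge-2$, every admissible $X$ satisfies $19X+7X^2\ge0$ and $X\ge-2$. Hence $X\ge0$ and $\E[XY]\ge0$. Now let $g$ equal $t$ at the second point, $3t$ at the third, and zero elsewhere. Then $\E[gM]=\frac t4\left(\begin{smallmatrix}4&-7\\-7&19\end{smallmatrix}\right)$ satisfies both matrix inequalities for small $t>0$, although $\E[gZ]<0$.

An exact description is still available for finitely supported data. Fix a value $v$ of $V$. Let $M_1,M_2,\dots$ be the values of $M$ given $V=v$, with probability vector $p_v$. For an index set $I$ such that $\{M_i\}_{i\in I}$ is linearly independent, and a matrix $A$ in its span, let $c_I(A)$ be the coefficient vector of $A$, extended by zeros. Define
\[
D_I=\{x\in\R:\ \xi(x)\in\operatorname{span}\{M_i\}_{i\in I},\ c_I(\xi(x))\ge0\}.
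\]
This set is bounded, and is defined by four equations or weak inequalities of degree at most two. It is therefore a union of at most eight compact intervals. Let $\alpha$ range over the pairs consisting of such a set $I_\alpha$ and a component $[a_\alpha,b_\alpha]$ of $D_{I_\alpha}$. Put
\begin{align*}
\mathcal K_\alpha&=\{A\succeq0:\ A_{22}\le(a_\alpha+b_\alpha)A_{21}-a_\alpha b_\alpha A_{11}\},\\
\mathcal A_v&=\Bigl\{\sum_\alpha A_\alpha:\ A_\alpha,\bar A_\alpha\in\mathcal K_\alpha,\ \sum_\alpha c_{I_\alpha}(A_\alpha+\bar A_\alpha)=p_v\Bigr\}.
\end{align*}

\begin{proposition}\label{prp:finite}
Under \eqref{eq:R} with $k=1$, suppose that $(V,W,Z)$ has $N<\infty$ support points. Then
\[
\Theta_I=\left\{G^{-1}\E\begin{pmatrix}C\{L+(U-L)A_{11}(V)\}\\ LZ+(U-L)A_{21}(V)\end{pmatrix}:\ A(v)\in\mathcal A_v\text{ for all }v\right\}.
\]
In particular, $s(u,\Theta_I)$ is the value of a second-order cone program with $O(N^4)$ variables and constraints.
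\end{proposition}

\subsection{Several covariates and independent measurements}

One might hope for a version of Theorem \ref{thm:main} with larger matrices when $k>1$, or for one that exploits independence of the measurements. The next result rules out any efficiently computable version, even an approximate one.

An \emph{instance} is a finitely supported law of $(F,W,Z)$ with rational values and probabilities, written in binary, and with $C=1$ and $V=(L,U,1)$. It is promised that an admissible $X$ exists, that $G$ is invertible, and that $(W,Z)$ is exchangeable given $F$. Let $\mathcal J$ be the sharp identified interval for the first slope coefficient.

\begin{theorem}\label{thm:hard}
Fix $\eta\in(0,1)$, and consider either of the following models.
\begin{itemize}
\item[(i)] Admissibility is defined by \eqref{eq:R}, and $N$ denotes the dimension $k$, which is part of the input.
\item[(ii)] $k=1$, and $X$ is admissible if $W$ and $Z$ are i.i.d.\ with mean $X$ given $(X,F)$. Here $N$ denotes the number of support points of $W$.
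\end{itemize}
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm decides on all instances whether $\mathcal J\subset[0,\infty)$, and none approximates the length of $\mathcal J$ within a factor $2^{N^{1-\eta}}$. This holds even if $F$ takes only the values $\{0\}$ and $[0,1]$.
\end{theorem}

This is a worst-case statement about a known population law. The proof links \eqref{eq:R} to completely positive matrices, for which membership is NP-hard \citep{DG14}. That result does not apply directly, because our instances are promised to satisfy the model. We construct a matrix with one known factorization, and show that it has a very different one exactly when a given graph has a large cut. The use of linear relations and zero entries to force binary structure is in the spirit of \cite{Bu09}.

\appendix

\section{Proofs}\label{app:A}

\subsection{Proof of Lemma \ref{lem:red}}

Clearly \eqref{eq:R} implies \eqref{eq:S}. Conversely, take a law of $(V,S,T,X)$ satisfying \eqref{eq:S}. Draw $(W,Z)$ from its observed conditional law given $(V,S,T)$, conditionally independently of $X$. Interchanging $W$ and $Z$ leaves $(V,S,T)$ unchanged. Exchangeability therefore gives
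\[
\E[W\mid V,S,T,X]=\E[Z\mid V,S,T,X]=S .
\]
Since also $WZ=T$, conditioning on $(X,V)$ yields \eqref{eq:R}.

\subsection{Proof of Proposition \ref{prp:split}}

If (i) holds, then $\E[M\mid H]=\E[\xi(X)\mid H]\succeq0$.

Assume (ii). Let $\iota:\R^2\to[0,1]$ be a Borel isomorphism, and let $(\beta_t)_{t\ge0}$ be a standard Brownian motion independent of $(H,S,T)$. Set
\[
O_t=t\,\iota(S,T)+\beta_t,\qquad \mathcal F_t=\sigma(H,\,O_s:s\le t),
\]
and complete the filtration. Let $P_H$ be a regular conditional law of $(S,T)$ given $H$. The Cameron--Martin formula and Bayes' rule show that, for integrable $f(S,T)$,
\[
\E[f(S,T)\mid\mathcal F_t]=\frac{\int f\exp(\iota O_t-t\iota^2/2)\,dP_H}{\int\exp(\iota O_t-t\iota^2/2)\,dP_H}.
\]
Since $\iota$ is bounded, the right side is a.s.\ continuous in $t$ by dominated convergence. Thus $S_t=\E[S\mid\mathcal F_t]$ and $T_t=\E[T\mid\mathcal F_t]$ are continuous, uniformly integrable martingales. Because $O_t/t\to\iota(S,T)$ a.s., the pair $(S,T)$ is $\mathcal F_\infty$-measurable. Hence $(S_t,T_t)\to(S,T)$ a.s.

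The process $T_t-S_t^2$ is therefore continuous on $[0,\infty]$. It is nonnegative at $0$ by (ii), and nonpositive at $\infty$. Let $\tau\in[0,\infty]$ be its first zero, which is a stopping time, and put $X=S_\tau$. Optional stopping gives
\[
\E[S\mid\mathcal F_\tau]=X,\qquad \E[T\mid\mathcal F_\tau]=T_\tau=X^2 .
\]
Since $(X,H)$ is $\mathcal F_\tau$-measurable, (i) follows.

\subsection{Proof of Theorem \ref{thm:main}}

Let $\mathcal G_m$ be the set of $m$-tuples $(g_1,\dots,g_m)$ of nonnegative measurable functions of $(V,S,T)$ that sum to one. It is convex and weak$^*$ compact in $(L^\infty)^m$. Let $\mathcal G_m^+$ be the subset on which $\E[g_jM\mid V]\succeq0$ a.s.\ for all $j$. This condition is equivalent to
\begin{equation}\label{eq:tests}
\E[g_j1\{V\in E\}\,y'My]\ge0\quad\text{for all $j$, all Borel sets $E$ and all $y\in\mathbb Q^2$}.
\end{equation}
So $\mathcal G_m^+$ is also convex and weak$^*$ compact. It contains $(1/m,\dots,1/m)$. We use two constructions.

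\emph{From a latent covariate to weights.} Let $X$ be admissible, and let $\lambda_j(X,V)\ge0$ sum to one. Put $g_j=\E[\lambda_j\mid V,S,T]$. Then
\begin{equation}\label{eq:forward}
\E[g_jM\mid V]=\E[\lambda_jM\mid V]=\E[\lambda_j\xi(X)\mid V]\succeq0 .
\end{equation}

\emph{From weights to a latent covariate.} Given $(g_j)\in\mathcal G_m^+$, draw a label $J$ with $\PP(J=j\mid V,S,T)=g_j$. On $\{J=j\}$ we have $\E[M\mid V,J]=\E[g_jM\mid V]/\E[g_j\mid V]\succeq0$. Proposition \ref{prp:split} with $H=(V,J)$ gives $X$ with $\E[M\mid X,V,J]=\xi(X)$. This $X$ is admissible, and
\begin{equation}\label{eq:backward}
\E[1\{J=j\}\xi(X)\mid V]=\E[g_jM\mid V].
\end{equation}

\subsubsection{Proof of (i)}

The functions $g$ in \eqref{eq:primal} are those with $(g,1-g)\in\mathcal G_2^+$. Take an admissible $X$ and $Y$ as in \eqref{eq:lambda}. Applying \eqref{eq:forward} to $(\lambda,1-\lambda)$ gives such a function $g$ with
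\[
\E[RY]=\E\bigl[(C',S)'\{L+(U-L)g\}\bigr].
\]
Conversely, given $g$, use the second construction, and let $Y=U$ if $J=1$ and $Y=L$ if $J=2$. By \eqref{eq:backward}, the same identity holds. This proves \eqref{eq:primal}. Its right side is the image of $\mathcal G_2^+$ under a weak$^*$ continuous affine map, so it is nonempty, compact and convex.

\subsubsection{Proof of (ii) and (iii)}

Write $Q_j=a_j(V)+b_j(V)S+c_j(V)T$. For admissible $X$, the variable $q_j(X,V)=\E[Q_j\mid X,V]$ is integrable. Let $\lambda_j$ indicate that $j$ is the smallest maximizer of $q_j(X,V)$. By \eqref{eq:forward}, $\E[\max_jq_j(X,V)]=\sum_j\E[g_jQ_j]$ for some element of $\mathcal G_m^+$. Conversely, for any element of $\mathcal G_m^+$, \eqref{eq:backward} gives an admissible $X$ with
\[
\E\bigl[\max_jq_j(X,V)\bigr]\ge\E[q_J(X,V)]=\sum_j\E[g_jQ_j].
\]
Hence the maximum in \eqref{eq:dual} exists and equals $\max_{\mathcal G_m^+}\sum_j\E[g_jQ_j]$.

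Now consider the function $\sum_j\E[g_j\{Q_j+\langle\Lambda_j(V),M\rangle\}]$ on $\mathcal G_m\times\mathcal L^m$. Its infimum over $\mathcal L^m$ equals $\sum_j\E[g_jQ_j]$ on $\mathcal G_m^+$. Outside $\mathcal G_m^+$ the infimum is $-\infty$: take a violated inequality in \eqref{eq:tests}, put $\Lambda_j(v)=t1\{v\in E\}yy'$, and let $t\to\infty$. For fixed multipliers, the maximum over $\mathcal G_m$ is $\E[\max_j\{Q_j+\langle\Lambda_j(V),M\rangle\}]$. Lemma \ref{lem:minimax} now gives \eqref{eq:dual}.

Finally, $s(u,\Theta_I)=\sup_X\E[\max\{Uu'G^{-1}R,\,Lu'G^{-1}R\}]$. Both terms in the maximum are affine in $X$, so (iii) is a case of (ii).

\subsection{Proof of Theorem \ref{thm:rate}}

Put $D(s,t)=t-s^2$. This function is concave, and it is $(1+2B)$-Lipschitz on $\mathcal R$. For laws $\nu,\nu'$ on $\mathcal R$, define
\[
\delta(\nu,\nu')=\sup\Bigl\{\Bigl|\int\Phi\,d(\nu-\nu')\Bigr|:\ \Phi\text{ is convex and $1$-Lipschitz on }\mathcal R\Bigr\}.
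\]
Let $\mathcal S$ be the class of $1$-Lipschitz functions $\varphi$ on $[-B,B]$ for which some Borel $\dot\varphi$ with $|\dot\varphi|\le1$ satisfies
\begin{equation}\label{eq:semi}
\varphi(y)\ge\varphi(x)+\dot\varphi(x)(y-x)-(y-x)^2\quad\text{for all }x,y .
\end{equation}
It contains the test functions of $\zeta$ and all convex $1$-Lipschitz functions.

\begin{lemma}\label{lem:stab}
Let $\nu,\nu'$ be laws on $\mathcal R\cap\{D\le0\}$, and write $\delta=\delta(\nu,\nu')$. Suppose that the mean $\bar m$ of $\nu'$ satisfies $D(\bar m)\ge\gamma_0>0$. For every $\mu\in\mathcal I(\nu)$ there is $\mu'\in\mathcal I(\nu')$ with
\[
\sup_{\varphi\in\mathcal S}\int\varphi\,d(\mu-\mu')\le c\delta,\qquad d_2^2(\mu,\mu')\le c\delta,
\]
where $c$ depends only on $B$ and $\gamma_0$.
\end{lemma}

\begin{proof}
\textbf{(Step 1)} We couple the latent variable with the new data. Let $X$ be admissible for $\nu$ and have law $\mu$. For convex $1$-Lipschitz $\Phi$, Jensen's inequality gives
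\[
\E[\Phi(X,X^2)]\le\int\Phi\,d\nu\le\int\Phi\,d\nu'+\delta .
\]
By Lemma \ref{lem:weakOT}, there is a joint law $\pi$ of $X\sim\mu$ and $(S',T')\sim\nu'$ such that $m(x)=\E_\pi[(S',T')\mid X=x]$ satisfies
\[
\int\|m(x)-(x,x^2)\|\,d\mu(x)\le\delta .
\]

\textbf{(Step 2)} We repair the values of $x$ at which the implied variance is negative. Let $r(x)=\max\{0,-D(m(x))\}/\gamma_0$ and $\kappa=\int r\,d\mu$. Since $D(x,x^2)=0$, we have $\kappa\le(1+2B)\delta/\gamma_0$. Let $(\tilde X,S',T')$ have the law
\[
\frac{\pi+(r\mu)\otimes\nu'}{1+\kappa}.
\]
The law of $(S',T')$ is still $\nu'$. The law of $\tilde X$ is $\tilde\mu=(1+r)\mu/(1+\kappa)$, and
\[
\tilde m(x):=\E[(S',T')\mid\tilde X=x]=\frac{m(x)+r(x)\bar m}{1+r(x)} .
\]
By concavity, $D(\tilde m)\ge\{D(m)+r\gamma_0\}/(1+r)\ge0$. Moreover, $\Delta=(\Delta_1,\Delta_2)=\tilde m(\tilde X)-(\tilde X,\tilde X^2)$ satisfies
\[
\E\|\Delta\|\le\delta+\kappa\operatorname{diam}(\mathcal R)\le c\delta .
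\]

\textbf{(Step 3)} Apply Proposition \ref{prp:split} to $(S',T')$ with $H=\tilde X$. It gives $X'$ with $\E[(S',T')\mid X',\tilde X]=(X',X'^2)$. The law $\mu'$ of $X'$ belongs to $\mathcal I(\nu')$, and $\E[(X',X'^2)\mid\tilde X]=\tilde m(\tilde X)$. Therefore
\[
\E[X'-\tilde X\mid\tilde X]=\Delta_1,\qquad \E[(X'-\tilde X)^2\mid\tilde X]=\Delta_2-2\tilde X\Delta_1 .
\]
It follows that $d_2^2(\tilde\mu,\mu')\le c\delta$. By \eqref{eq:semi}, also $\int\varphi\,d(\tilde\mu-\mu')\le c\delta$ for all $\varphi\in\mathcal S$.

Finally, $\tilde\mu\ge\mu/(1+\kappa)$, so $\mu$ and $\tilde\mu$ have a coupling whose coordinates differ with probability at most $\kappa$. Thus $d_2^2(\mu,\tilde\mu)\le4B^2\kappa$, and $|\int\varphi\,d(\mu-\tilde\mu)|\le2B\kappa$ on $\mathcal S$. Combining these bounds proves the lemma.
\end{proof}

\subsubsection{Proof of (i)}

Let $\delta_n=\delta(\nu_n,\nu)$. Linear test functions show that the means of $\nu_n$ and $\nu$ differ by at most $\delta_n$. If $\delta_n\le\gamma/(2+4B)$, then $D\ge\gamma/2$ at both means. In that case both identified sets are nonempty by Proposition \ref{prp:split}, and Lemma \ref{lem:stab} applies in both directions. It gives
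\[
d_{H,\zeta}(\hat{\mathcal I},\mathcal I(\nu))\le c\delta_n,\qquad d_{H,2}^2(\hat{\mathcal I},\mathcal I(\nu))\le c\delta_n .
\]
If $\delta_n>\gamma/(2+4B)$, the same bounds hold with a larger $c$, because both distances are at most $2B$. Lemma \ref{lem:entropy} and Jensen's inequality complete the proof.

\subsubsection{Proof of (ii)}

Let $\nu_v$ be the law of $(S,T)$ given $V=v$, and let $C_v,L_v,U_v$ be the values of $C,L,U$ in that cell. Admissibility restricts each cell separately. Hence
\[
s(u,G\Theta_I)=\sum_v\PP(V=v)\sup_{\mu\in\mathcal I(\nu_v)}\int\varphi_{u,v}\,d\mu,\qquad \varphi_{u,v}(x)=\max_{y\in\{L_v,U_v\}}y\,(C_v',x)u .
\]
With probability tending to one, the empirical matrix $\hat G$ is invertible and the implied variances in all cells exceed a fixed positive constant. By Theorem \ref{thm:main} (i), the same formula then holds for $\hat G\hat\Theta$ under the empirical law.

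The functions $\varphi_{u,v}$ are convex, and are bounded and Lipschitz uniformly over $\|u\|=1$. Given the sampled values of $V$, each cell contains an i.i.d.\ sample from $\nu_v$, whose size is of order $n$ with probability tending to one. By Lemmas \ref{lem:stab} and \ref{lem:entropy}, each supremum is estimated with error $O_p(n^{-1/2})$, uniformly over $\|u\|=1$. The cell probabilities are estimated at the same rate. The Hausdorff distance of compact convex sets is the uniform distance of their support functions on the unit sphere, so $d_H(\hat G\hat\Theta,G\Theta_I)=O_p(n^{-1/2})$. Since $\hat G^{-1}-G^{-1}=O_p(n^{-1/2})$, the result follows.

\subsection{Proof of Proposition \ref{prp:finite}}

By \eqref{eq:lambda}, it suffices to show that $\mathcal A_v$ is the set of matrices $\E[\lambda\xi(X)\mid V=v]$ with $X$ admissible and $0\le\lambda\le1$. We work conditionally on $V=v$. The convex hull of an arc of a parabola is the region between the arc and its chord. Hence $\mathcal K_\alpha$ is exactly the set of matrices $\int\xi\,d\mu$, where $\mu$ is a finite measure on $[a_\alpha,b_\alpha]$.

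Let $X$ be admissible. The probability vector of $M$ given $X=x$ belongs to
\[
\Bigl\{q\ge0:\ \sum_iq_iM_i=\xi(x)\Bigr\}.
\]
The upper left entries force $\sum_iq_i=1$, so this set is a polytope. At each vertex, the matrices with positive weight are linearly independent. So the probability vector equals $\sum_\alpha w_\alpha(x)c_{I_\alpha}(\xi(x))$, with convex weights $w_\alpha(x)$ that vanish unless $x\in[a_\alpha,b_\alpha]$. Choosing the weights of least Euclidean norm makes them measurable. The matrices
\[
A_\alpha=\E[\lambda w_\alpha(X)\xi(X)],\qquad \bar A_\alpha=\E[(1-\lambda)w_\alpha(X)\xi(X)]
\]
satisfy the constraints defining $\mathcal A_v$, and $\sum_\alpha A_\alpha=\E[\lambda\xi(X)]$.

Conversely, write feasible matrices as $A_\alpha=\int\xi\,d\mu_{\alpha,1}$ and $\bar A_\alpha=\int\xi\,d\mu_{\alpha,0}$. For $j\in\{0,1\}$, define
\[
\PP(X\in dx,\ J=j,\ M=M_i)=\sum_\alpha c_{I_\alpha}(\xi(x))_i\,\mu_{\alpha,j}(dx).
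\]
The marginal law of $M$, which determines $(W,Z)$, is $p_v$. Each $c_{I_\alpha}(\xi(x))$ is a probability vector under which $M$ has mean $\xi(x)$. So $X$ is admissible, and $\lambda=\E[J\mid X]$ satisfies $\E[\lambda\xi(X)]=\sum_\alpha A_\alpha$.

The bound on the size of the program follows from $|I|\le4$.

\subsection{Proof of Theorem \ref{thm:hard}}

We reduce from the NP-complete problem of deciding whether a simple graph with $n\ge2$ vertices and $e\ge1$ edges has a cut with at least $c$ edges \citep{GJS76}. We may assume $(e+1)/2<c\le e$, since the answer is immediate otherwise. Call the graph \emph{positive} if such a cut exists, and \emph{negative} if not.

\noindent\textbf{(Step 1)} We encode the answer in an absolute moment. For $\omega\in\{0,1\}^n$, let
\[
\psi(\omega)=\frac1e\Bigl\{c-\frac12-\sum_{\text{edges }ij}(\omega_i+\omega_j-2\omega_i\omega_j)\Bigr\}.
\]
Then $|\psi|\le1$, and the mean $a$ of $\psi$ under the uniform law lies in $(0,1)$. For a negative graph, $\psi>0$ everywhere.

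For a positive graph, $\psi(\omega^*)\le-1/(2e)$ for some $\omega^*$. Lemma \ref{lem:kwise} gives a law of $4$-wise independent fair bits with mass at least $(2n)^{-4}$ at $\omega^*$. Under this law $\psi$ still has mean $a$, so
\[
\E|\psi|\ge a+(2n)^{-4}/e\ge(1+\varepsilon)a,\qquad\varepsilon=(2n)^{-6}.
\]

Put $r=(20n^2/\varepsilon)^{\lceil1/\eta\rceil}$, an integer that is polynomial in $n$. From now on, $\omega=(\omega^1,\dots,\omega^r)$ consists of $r$ blocks of $n$ bits. Set $\Psi_0=1$ and $\Psi_l=\prod_{j\le l}\psi(\omega^j)$. Let $\E_0$ refer to the uniform law of $\omega$. For a positive graph, let $\E_1$ refer to independent blocks with the law just described. Then
\begin{equation}\label{eq:gap}
\E_0[\Psi_r]=a^r,\qquad \E_1|\Psi_r|\ge(1+\varepsilon)^ra^r .
\end{equation}

\noindent\textbf{(Step 2)} We build a list of nonnegative functions of $\omega$ whose span contains $\Psi_r$. Start with $\sigma$ and $1-\sigma$ for each of the $nr$ bits $\sigma$. If $h\ge0$ is in the span of the current list, \emph{splitting $h$ along $\sigma$} means appending $h\sigma$ and $h(1-\sigma)$.

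For $l=1,\dots,r$ in turn, and for both $h=1$ and $h=1+\Psi_{l-1}$, split $h$ along every $\omega_i^l$, and then split $h\omega_i^l$ along every $\omega_j^l$ with $j>i$. After this stage, $h\psi(\omega^l)$ is in the span for both choices of $h$. So is their difference $\Psi_l$, which justifies the next stage.

The list has $K_0\le4n^2r$ entries, all with values in $[0,2]$. Append $2K_0$ minus their sum, and divide every entry by $2K_0$. The result is a probability vector $p(\omega)\in\R^K$, where $K=K_0+1$ and $K+1\le5n^2r$. The construction also gives, in polynomial time, a rational vector $b$ with
\[
b'p(\omega)=\Psi_r(\omega)/a^r .
\]

Each $p_i$ is an explicit linear combination of polynomially many products over the blocks, with every factor of degree at most two. Hence $\Gamma=\E_0[pp']$ is computable in polynomial time. For a positive graph, $4$-wise independence gives
\begin{equation}\label{eq:match}
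\E_1[pp']=\Gamma .
\end{equation}

\noindent\textbf{(Step 3)} We show that every random probability vector $\Pi$ with $\E[\Pi\Pi']=\Gamma$ belongs a.s.\ to the set $\{p(\omega):\omega\in\{0,1\}^{nr}\}$.

If $y'p\equiv0$, then $\E[(y'\Pi)^2]=0$. If $p_ip_j\equiv0$, then $\E[\Pi_i\Pi_j]=0$. So $\Pi$ a.s.\ satisfies every linear relation and every zero-product relation that $p$ satisfies identically.

Consider the vector $2K_0\Pi$. The two entries belonging to a bit have sum one and product zero. They therefore define a point $\omega$. Suppose that all entries preceding a given split agree with the listed functions at this $\omega$. The two new entries then sum to $h(\omega)$. The first has zero product with the entry for $1-\sigma$, and the second has zero product with the entry for $\sigma$. So they equal $h\sigma$ and $h(1-\sigma)$ at $\omega$. By induction the first $K_0$ entries agree, and the last is determined by their sum.

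\noindent\textbf{(Step 4)} We construct the instance for model (i). Let $F=[0,1]$ and $F=\{0\}$ have probability $1/2$ each, and let $\mathbf e_1,\dots,\mathbf e_K$ be the standard basis of $\R^K$.
\begin{itemize}
\item Given $F=[0,1]$, let $(W,Z)=(\mathbf e_i,\mathbf e_j)$ with probability $\Gamma_{ij}$.
\item Given $F=\{0\}$, let $W=Z$ be uniform on the $2K$ points $-\E_0[p]\pm\mathbf e_i$.
\end{itemize}
This law is exchangeable. It has an admissible $X$: on the first event take $X=p(\omega)$ and draw $W,Z$ independently from $p(\omega)$, and on the second take $X=W$. Here $\omega$ may be uniform. By \eqref{eq:match}, for a positive graph it may also follow the law behind $\E_1$.

Every admissible $X$ has mean zero and the positive definite covariance matrix $\Sigma=\E[ZW']$. For the slope vector $\theta=\Sigma^{-1}\E[XY]$ and $u=\Sigma b\ne0$,
\[
u'\theta=\tfrac12\E\bigl[(b'X)Y\mid F=[0,1]\bigr].
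\]
For fixed $X$, this ranges over an interval whose endpoints sum to $\lambda_0=1/2$ and whose length is $\frac12\E[|b'X|\mid F=[0,1]]$.

Given $F=[0,1]$, any admissible $X$ is a probability vector with second moment matrix $\Gamma$, so Step 3 applies. For a negative graph we get $b'X>0$ on that event, and the identified interval for $u'\theta$ is $[0,\lambda_0]$. For a positive graph, its length is at least $(1+\varepsilon)^r\lambda_0$ by \eqref{eq:gap}.

Finally, choose a rational invertible matrix $A$ with first row $u'$, and multiply $W$, $Z$ and $X$ by $(A')^{-1}$. This preserves \eqref{eq:R} and turns $u'\theta$ into the first slope coefficient.

\noindent\textbf{(Step 5)} We construct the instance for model (ii). All entries of $p(\omega)$ have the common denominator $2K_0(2e)^r$. Let $d$ be a multiple of this number, of polynomial bit length, that also clears the denominators of $b$. Put $\tilde b=b+\tau$ with $\tau_i=(4d)^{-i-1}$.

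The map $q\mapsto\tilde b'q$ is injective on probability vectors in $d^{-1}\mathbb Z^K$. Indeed, let $z$ be the difference of two such vectors, and suppose $\tilde b'z=0$. We have $b'z\in d^{-2}\mathbb Z$ and $|\tau'z|<d^{-2}$, so $\tau'z=0$. The numbers $dz_i$ are integers of absolute value at most $d$, so the first nonzero term of $\tau'z$ would dominate the sum of the others. Thus $z=0$. In particular, the $\tilde b_i$ are distinct, and $\tilde b'p(\omega)$ determines $p(\omega)$.

Let $F$ be as in Step 4, and put $x_0=\E_0[\tilde b'p]\in[1,2]$.
\begin{itemize}
\item Given $F=[0,1]$, let $(W,Z)=(\tilde b_i,\tilde b_j)$ with probability $\Gamma_{ij}$.
\item Given $F=\{0\}$, let $W=Z=-x_0$.
\end{itemize}
Take $X=\tilde b'p(\omega)$ on the first event and $X=-x_0$ on the second. By injectivity, this $X$ is admissible in model (ii) for either law of $\omega$. Every admissible $X$ has mean zero and variance $\Sigma=\E[WZ]>0$.

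Conversely, let $X$ be admissible. On $\{F=[0,1]\}$, let $\Pi$ be the probability vector of $W$ given $(X,F)$. Its second moment matrix is $\Gamma$, and $X=\tilde b'\Pi$, so Step 3 applies again. For each $X$, the endpoints of the slope interval sum to $\lambda_0=x_0/(2\Sigma)$. For a negative graph, $X>0$ on $\{F=[0,1]\}$ and $\mathcal J=[0,\lambda_0]$. For a positive graph, the length of $\mathcal J$ is at least
\[
\frac{\E_1|\tilde b'p|}{2\Sigma}\ge\frac{(1+\varepsilon)^r-1}{2}\,\lambda_0 .
\]

\noindent\textbf{(Step 6)} In both models, $N\le5n^2r$. The choice of $r$ gives
\[
\varepsilon r\ge20n^2r^{1-\eta}\ge2N^{1-\eta}+2 .
\]
Since $(1+\varepsilon)^r\ge2^{\varepsilon r}$, a positive graph yields an interval $\mathcal J$ of length greater than $4^{N^{1-\eta}}\lambda_0$. Its endpoints sum to $\lambda_0$, so it contains negative numbers. A negative graph yields $\mathcal J=[0,\lambda_0]$. The instance and $\lambda_0$ are computable in polynomial time. Either algorithm in the theorem would therefore decide the cut problem in polynomial time.

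\section{Auxiliary results}\label{app:B}

The following results are known. We include short arguments for two of them, in the form needed here.

\begin{lemma}[\citealp{Fa53}]\label{lem:minimax}
Let $\mathcal X$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a nonempty convex set. Suppose that $f:\mathcal X\times\mathcal Y\to\R$ is affine in each argument and continuous in the first. Then $\max_x\inf_yf(x,y)=\inf_y\max_xf(x,y)$.
\end{lemma}

\begin{lemma}[\citealp{GRST17}]\label{lem:weakOT}
Let $\nu_1,\nu_2$ be laws on $\mathcal R$ such that $\int\Phi\,d(\nu_1-\nu_2)\le\delta$ for every convex $1$-Lipschitz $\Phi$. Then there is a coupling $(A_1,A_2)$ of $\nu_1$ and $\nu_2$ with $\E\|A_1-\E[A_2\mid A_1]\|\le\delta$.
\end{lemma}

\begin{proof}
The last expectation is the supremum of $\E[h(A_1)'(A_1-A_2)]$ over continuous $h$ with $\|h\|\le1$. The couplings form a compact convex set. By Lemma \ref{lem:minimax}, it suffices to bound the minimum over couplings for each fixed $h$. By Kantorovich duality, this minimum is the supremum of $\int f_1\,d\nu_1-\int f_2\,d\nu_2$ over continuous pairs with $f_1(x)-f_2(y)\le h(x)'(x-y)$. For such a pair, $\Phi(y)=\sup_x\{f_1(x)+h(x)'(y-x)\}$ is convex and $1$-Lipschitz, and $f_1\le\Phi\le f_2$. So the supremum is at most $\delta$.
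\end{proof}

\begin{lemma}\label{lem:entropy}
For every law $\nu$ on $\mathcal R$, $\E[\delta(\nu_n,\nu)]\le cn^{-1/2}$, where $c$ depends only on $B$.
\end{lemma}

This follows from the entropy bound of \cite{Br76}. The convex $1$-Lipschitz functions on the rectangle $\mathcal R$ that vanish at the origin have $\varepsilon$-entropy at most $c/\varepsilon$ in the uniform norm. The square root of this bound is integrable at zero, so the maximal inequality for empirical processes applies; see \citet[Corollary 2.7.10 and Theorem 2.14.1]{VW96}.

\begin{lemma}\label{lem:kwise}
For $n\ge2$ and $\omega^*\in\{0,1\}^n$, there is a law of $n$ fair, $4$-wise independent bits with mass at least $(2n)^{-4}$ at $\omega^*$.
\end{lemma}

\begin{proof}
We use the construction of \cite{Jo74}. Let $q$ be a power of two with $n\le q<2n$. Evaluate a uniformly random polynomial of degree at most three over $\mathbb F_q$ at $n$ distinct points. The values are uniform and $4$-wise independent. Apply a nonzero $\mathbb F_2$-linear functional to each value, and add $\omega^*$ modulo two. The zero polynomial has probability $q^{-4}$ and yields $\omega^*$.
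\end{proof}

\end{document}
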